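# Learning First Order Horn Expressions with Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact learning, with equivalence and membership queries, of Horn expressions that contain equality as well as function symbols. We show that the class of all ground Horn expressions over symbols of bounded arity is learnable from finite interpretations in randomized polynomial time. The terms of the target are arbitrary and unknown to the learner, and a repeated term is counted only once in its size. The learner can be made deterministic if only its queries are charged, or if size is string length. We then show that one quantified variable changes the answer. If one-way functions exist then, over a fixed signature, a single range restricted clause with one variable cannot be learned in polynomial time using any hypotheses that can be evaluated in polynomial time. This holds for learning from interpretations and for learning from entailment.

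**Keywords:** Inductive Logic Programming, Query Learning, Horn Expressions, Equality, Uninterpreted Functions

## 1. Introduction

Angluin, Frazier and Pitt (1992) showed that propositional Horn expressions are learnable in polynomial time with equivalence and membership queries. Much of the theory of Inductive Logic Programming asks how far this result extends into first order logic. Arias and Khardon (2006) identified parameters in which to pose the question: the number $c$ of clauses, the number $l$ of literals per clause, and the number $t$ of distinct terms per clause. Together these are polynomially related to *DAGSize*, the size of an expression when repeated terms are shared. They also pointed out that few learning algorithms are polynomial in these parameters.

This paper takes up the question for Horn expressions with equality. The basic case is that of ground expressions, such as

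$$\big(f(a)\approx g(b,b)\wedge P(f(f(a)))\rightarrow g(a,f(b))\approx a\big)\ \wedge\ \big(a\approx b\rightarrow P(g(a,a))\big).$$

Free variables can be regarded as constants, so this is the Horn fragment of the quantifier-free logic of equality and uninterpreted functions. It is not simply the propositional problem. The learner does not know which atoms occur in the target, and there are exponentially many candidates. Moreover, an example cannot assign truth values to atoms independently. When it identifies two terms, it must also identify the terms built from them in the same way.

We prove two results.

- All ground Horn expressions with equality, over symbols of bounded arity, are learnable from interpretations in randomized time polynomial in $c$, $l$, $t$, the number of symbols and the size of the counterexamples (Theorem 8). There is no restriction on depth, on recursion, or on the terms of a consequent. The hypotheses are themselves ground Horn expressions.
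- If one-way functions exist, then over a fixed signature a single range restricted clause with equality and one variable is not learnable in time polynomial in *DAGSize* (Theorems 11 and 12). This holds for interpretations and for entailment, and for every hypothesis language that can be evaluated in polynomial time.

Earlier algorithms rely on syntactic restrictions. Khardon (1999a, 1999b) treats function free and range restricted expressions. Arias and Khardon (2002) learn range restricted and constrained expressions from entailment with complexity polynomial in $c+t^v+t^a$, where $v$ bounds the number of variables per clause and $a$ the arity. They also treat clauses in which all distinct terms are required to be unequal. Our second result shows, under its assumption, that their bound has no polynomial time counterpart once equations are allowed, even for $c=v=1$. Related positive and negative results for description logics are given by Konev et al. (2018). The negative results of Cohen (1995) concern learning without membership queries.

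Our algorithm follows the outline of Angluin et al. (1992), and its invariant is adapted from the analysis of that algorithm by Arias and Balcázar (2011). Examples are combined by taking a product and pruning it with membership queries, as in Frazier and Pitt (1996), Reddy and Tadepalli (1997) and ten Cate et al. (2013). Two obstacles must be overcome. First, the equations common to two finitely presented examples need not be finitely generated (Gulwani et al., 2004). We replace the examples by finite ones that agree with them on the unknown terms of the target. Random interpretations of function symbols were used for a different purpose by Gulwani and Necula (2004). Second, pruning can falsify a consequent, and so change the reason why an example is negative. We control this by storing a witness for each pair of negative examples and pruning the witnesses too.

For the negative result, we follow Angluin and Kharitonov (1995) in designing targets whose membership queries can be simulated. In our construction, a small interpretation that falsifies the target almost always contains a substructure of a known form that falsifies it as well.

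Section 2 fixes the learning model. Section 3 introduces the partial interpretations kept by the learner, and Section 4 shows how to compute with them using finite queries. Section 5 presents the algorithm and Section 6 the hardness results. Section 7 lists open questions.

## 2. Preliminaries

A signature $\Sigma$ is a finite set of function and predicate symbols that includes a constant. The arities are bounded by a fixed number $a$. The learner is given $\Sigma$, and the number $|\Sigma|$ of symbols may vary.

An *atom* is a *relational atom* $P(s_1,\dots,s_k)$ or an *equation* $s\approx s'$. Equality is always interpreted as identity. A *Horn clause* has the form $B\rightarrow\alpha$, where the antecedent $B$ is a conjunction of atoms and the consequent $\alpha$ is an atom or $\bot$. Variables are universally quantified, and a *Horn expression* is a conjunction of Horn clauses. An expression is *ground* if it has no variables. A clause is *range restricted* if all terms and subterms of its consequent occur in its antecedent.

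*Definition 1.* $\mathit{DAGSize}(T)$ is the number of clauses of $T$, plus the number of its literals, plus the number of its distinct terms and subterms. $\mathit{TreeSize}(T)$ is defined in the same way, except that every occurrence of a term or subterm is counted.

These measures are polynomially related to the measures with the same names in Arias and Khardon (2006). In particular,

$$\max(c,l,t)\le \mathit{DAGSize}(T)\le c(1+l+t),$$

while $\mathit{TreeSize}(T)$ can be exponentially larger. Size means *DAGSize* unless stated otherwise. Hypotheses are written in the representation that matches the measure.

In *learning from interpretations* (De Raedt and Džeroski, 1994), an example is a finite interpretation, given by its function tables and predicate extensions. Its size is its number of objects, and it is positive if it satisfies the target $T$. In *learning from entailment* (Frazier and Pitt, 1993), an example is a Horn clause, and it is positive if $T$ entails it. We use the second model only in Section 6.2.

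A membership query returns the label of an example. An equivalence query either accepts a hypothesis or returns an example that it misclassifies (Angluin, 1988). Ground expressions that agree on all finite interpretations are logically equivalent, because their truth depends on the values of finitely many terms.

*Definition 2.* A learner is a *polynomial time* learner if it always halts with a correct hypothesis and, at every stage, has used time polynomial in $|\Sigma|$, the size $m$ of the target, and the size $n$ of the largest counterexample so far. It is a *polynomial query* learner (Hellerstein et al., 1996) if this bound is required only of the total size of its queries. A *randomized polynomial time* learner is one that, with probability at least $2/3$, respects the time bound and halts with a correct hypothesis.

In the product $I\times I'$ of two interpretations, functions and predicates are interpreted coordinatewise. A ground atom is true in the product exactly when it is true in both factors. Logarithms are to base 2.

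## 3. Diagrams and traces

### 3.1. Diagrams

The learner keeps partial interpretations, of the kind used by congruence closure algorithms (Nelson and Oppen, 1980).

*Definition 3.* A *diagram* $A$ has a finite set of objects and a finite set of *items*. An item is either a *fact* $P(o_1,\dots,o_k)$ or an *entry* $f(o_1,\dots,o_k)\mapsto o$. There is at most one entry for each symbol and argument tuple. Every object must be the value of some ground term, evaluated bottom up using the entries.

To *delete* an item, we remove it and then discard the objects that are no longer values of ground terms, along with the items that mention them. We regard a finite interpretation as a diagram by discarding such objects in the same way. This does not affect the truth of ground atoms. We write $\mathbf 1$ for the interpretation with one object in which every atom is true.

The *free extension* $A^*$ of a diagram is the following interpretation, which is usually infinite. Start with the objects of $A$. Whenever $b_1,\dots,b_k$ are objects and $A$ has no entry for $f(b_1,\dots,b_k)$, add a new *formal* object $f\langle b_1,\dots,b_k\rangle$ as its value. The true facts are those of $A$.

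For each object $o$ of $A$, choose a ground term $\bar o$ of least tree size with value $o$, in such a way that its immediate subterms are also chosen terms. We call $\bar o$ the *name* of $o$. Names can be computed in polynomial time, as a DAG, by fixing them in order of increasing tree size. Let $\mathrm{Pres}(A)$ consist of the equation $f(\bar o_1,\dots,\bar o_k)\approx\bar o$ for each entry and the atom $P(\bar o_1,\dots,\bar o_k)$ for each fact. Its *DAGSize* is linear in the number of items.

LEMMA 1. *For a diagram $A$ and an interpretation $I$, the following are equivalent:*

(i) $I\models\mathrm{Pres}(A)$;

(ii) *some map from the objects of $A$ to those of $I$ preserves all entries and facts;*

(iii) *every ground atom true in $A^*$ is true in $I$.*

*Proof.* Given (i), send $o$ to the value of $\bar o$ in $I$. This gives (ii). A map $\psi$ as in (ii) extends to a homomorphism from $A^*$ to $I$ by setting $\psi(f\langle b_1,\dots,b_k\rangle)=f^I(\psi b_1,\dots,\psi b_k)$, which gives (iii). Finally, (iii) implies (i) because $A^*\models\mathrm{Pres}(A)$. □

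We write $A\sqsubseteq I$ when these conditions hold. For a diagram $B$, we write $A\sqsubseteq B$ when $A\sqsubseteq B^*$. This can be decided in polynomial time by evaluating $\mathrm{Pres}(A)$ in $B^*$, creating each formal object once, when it is first needed. If $A'$ comes from $A$ by deleting items, then $A'\sqsubseteq A$ by (ii).

### 3.2. Traces

From here until the end of Section 5, the target $T$ is a ground Horn expression with $c$ clauses and $\mathit{DAGSize}(T)\le m$. Let $S$ be the set of its terms and subterms. Let $\Omega$ consist of the relational atoms of $T$ and all equations between members of $S$. The learner knows neither $S$ nor $\Omega$.

*Definition 4.* The *trace* $\mathrm{tr}(I)$ of an interpretation is the set of atoms of $\Omega$ that are true in $I$. For a diagram, $\mathrm{tr}(A)=\mathrm{tr}(A^*)$. A set $\tau\subseteq\Omega$ *violates* a clause if it contains the antecedent and does not contain the consequent. It is *negative* if it violates a clause of $T$, and *positive* otherwise.

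Thus $I\models T$ exactly when $\mathrm{tr}(I)$ is positive. The trace of a product is the intersection of the traces. An intersection of positive sets is positive, because $T$ is Horn.

*Definition 5.* An entry $f(o_1,\dots,o_k)\mapsto o$ of $A$ is *used* if there is a term $f(s_1,\dots,s_k)\in S$ such that each $s_i$ has value $o_i$. A fact $P(o_1,\dots,o_k)$ is *used* if the same holds for some atom $P(s_1,\dots,s_k)\in\Omega$. A diagram is *tight* if all its items are used.

LEMMA 2.

(i) *Deleting an unused item does not change the trace.*

(ii) *A tight diagram has at most $m$ items, and each of its objects is the value of a term in $S$.*

(iii) *If $A$ is tight, then $A\sqsubseteq I$ if and only if $\mathrm{tr}(A)\subseteq\mathrm{tr}(I)$.*

(iv) *A strictly decreasing sequence of traces has at most $m$ steps.*

*Proof.* (i) By induction on subterms, each member of $S$ has the same value in the free extension before and after the deletion. Used facts mention only such values, so they survive.

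(ii) Each term of $S$ uses at most one entry, and each relational atom uses at most one fact. Every object is the result of an entry, and that entry is used.

(iii) One direction follows from Lemma 1. For the other, map each object $o$ to the value in $I$ of a term of $S$ whose value in $A$ is $o$. The choice of term does not matter, since the equation between any two choices lies in $\mathrm{tr}(A)$. An entry used by $f(s_1,\dots,s_k)$ is preserved, as we see by choosing the terms $s_i$ for its arguments and $f(s_1,\dots,s_k)$ for its result. A used fact is preserved because the atom that uses it lies in $\mathrm{tr}(A)$.

(iv) A trace consists of an equivalence relation on $S$ and a set of relational atoms of $T$. Each step increases the number of equivalence classes or removes a relational atom. □

## 4. Computing with traces

The propositional algorithm repeatedly intersects examples. The next example, a variant of one due to Gulwani et al. (2004), shows why we cannot do this literally.

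*Example 1.* Take constants $a,b$ and unary symbols $f_0,f_1,g$. Let $E_1=\{a\approx b\}$, and let $E_2$ consist of $g(a)\approx g(b)$ together with $f_i(a)\approx a$ and $f_i(b)\approx b$ for $i=0,1$. The nontrivial equations entailed by both sets are $u(a)\approx u(b)$, where $u$ is a word that contains $g$. For a word $w$ over $f_0,f_1$, no proper subterm of $g(w(a))$ contains $g$. Hence $g(w(a))\approx g(w(b))$ does not follow from the other common consequences. Even among equations of depth $m$, exponentially many are needed.

We will instead compute intersections that are correct on $\Omega$.

### 4.1. Finite completions

*Definition 6.* A *completion* of a diagram $A$ is a finite interpretation obtained by adding new objects and filling every empty cell of the enlarged function tables with a new object. No facts are added. A completion is *exact* if its trace is $\mathrm{tr}(A)$. A list of completions is *good* if at least one of its members is exact.

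By Lemma 1, the trace of every completion contains $\mathrm{tr}(A)$.

LEMMA 3. *Let $A$ be a diagram with $N$ objects, and let $\mu\ge1$.*

(i) *Add $\mu^2$ objects and fill the empty cells with them independently and uniformly. If $\mathit{DAGSize}(T)\le\mu$, the result is exact with probability at least $1/2$.*

(ii) *From $A$ and $\mu$ one can compute a list that is good for every $T$ with $\mathit{DAGSize}(T)\le\mu$. Its length is polynomial in $\mu$ and $|\Sigma|$, and each member has $\mu^2$ new objects.*

(iii) *In time polynomial in $N$, $\mu$ and $|\Sigma|$, one can compute a list that is good for every $T$ with $\mathit{TreeSize}(T)\le\mu$.*

*Proof.* Let $b_1,\dots,b_r$, with $r\le\mu$, be the distinct formal objects of $A^*$ that are values of terms in $S$. Order them so that the formal arguments of each $b_i$ precede it. The homomorphism $\psi$ from $A^*$ to a completion fixes the objects of $A$ and sends formal objects to new objects. No fact mentions a new object. Therefore the completion is exact whenever $\psi b_1,\dots,\psi b_r$ are distinct.

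(i) The object $\psi b_i$ is the content of a randomly filled cell, determined by the outer symbol of $b_i$ and the images of its arguments. If $\psi b_1,\dots,\psi b_{i-1}$ are distinct, this cell differs from those read for $b_1,\dots,b_{i-1}$. Its content is then uniform and independent of theirs. The probability of a collision is at most $\sum_{i\le r}(i-1)/\mu^2<1/2$.

(ii) The sufficient condition above depends only on $S$. There are at most $K=(1+|\Sigma|\mu^a)^\mu$ sets of at most $\mu$ terms that are closed under subterms. By the proof of (i) and a union bound, some list of $\lfloor\log K\rfloor+1$ completions works for all of them. Exhaustive search finds such a list.

(iii) We use fingerprints in the manner of Karp and Rabin (1987). Assign distinct nonzero digits in base $\beta=|\Sigma|+N+1$ to the symbols of $\Sigma$ and the objects of $A$. Written in prefix notation, $b_1,\dots,b_r$ are distinct integers below $\beta^\mu$. The product of their pairwise differences has fewer than $\mu^3\log\beta$ prime factors. So they are distinct modulo one of the first $\lceil\mu^3\log\beta\rceil$ primes.

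For each such prime $q$, take $\mathbb Z_q^2$ as the set of new objects. The fingerprint of a string $\sigma$ is the pair consisting of its value and $\beta^{|\sigma|}$, both modulo $q$. Concatenation corresponds to the operation $(x,y)\circ(x',y')=(xy'+x',yy')$. Fill an empty cell for $f(z_1,\dots,z_k)$ with $f\circ z_1\circ\dots\circ z_k$, where $f$ and the objects of $A$ stand for the fingerprints of their digits. Then $\psi b_i$ is the fingerprint of $b_i$, so one of these completions is exact. □

### 4.2. Testing and pruning

Until the proof of Theorem 8, we assume access to a procedure that returns a good list of polynomial total size for any diagram. The learner need not know which member of a list is exact.

LEMMA 4. *Given diagrams $B_1,B_2,B_3$, one can decide in polynomial time, with membership queries, whether $\tau=\mathrm{tr}(B_1)\cap\mathrm{tr}(B_2)\cap\mathrm{tr}(B_3)$ is positive.*

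*Proof.* Let $I_1,\dots,I_r$ be all products of three completions, one from each list. Every $\mathrm{tr}(I_i)$ contains $\tau$, and $\mathrm{tr}(I_{i_0})=\tau$ for some $i_0$. Query every $I_i\times I_j$ and arrange the answers in a matrix. All answers in row $i_0$ and in column $i_0$ equal the label of $\tau$. Hence there is a constant row, and every constant row gives the correct label. □

Fewer than three diagrams are handled by padding with $\mathbf 1$. A *condition* $\varphi(\tau)$ is a conjunction of statements of the following forms, where $B,B'$ are given diagrams:

- $\tau$ is negative;
- $\tau\cap\mathrm{tr}(B)\cap\mathrm{tr}(B')$ is positive;
- $\mathrm{tr}(B)\subseteq\tau$, where $B$ is tight.

By Lemmas 4 and 2(iii), the learner can decide $\varphi(\mathrm{tr}(Z))$ for any diagram $Z$.

LEMMA 5. *There is a polynomial time procedure $\mathrm{Cut}(A,B;\varphi)$, using membership queries, with the following property. If the condition $\varphi$ holds of $\mathrm{tr}(A)\cap\mathrm{tr}(B)$, the procedure returns a tight diagram $Z$ such that $\mathrm{tr}(Z)\subseteq\mathrm{tr}(A)\cap\mathrm{tr}(B)$ and $\varphi(\mathrm{tr}(Z))$ holds.*

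*Proof.* Try each pair of completions from the lists for $A$ and $B$. Let $Z$ be their product, regarded as a diagram. If $\varphi(\mathrm{tr}(Z))$ fails, go to the next pair. Otherwise delete items of $Z$ one at a time, for as long as some deletion keeps $\varphi$ true. Return the result if $Z\sqsubseteq A$ and $Z\sqsubseteq B$, and otherwise go to the next pair.

When no deletion is possible, $Z$ is tight by Lemma 2(i). So any diagram returned has the required properties. For a pair of exact completions, the initial trace is $\mathrm{tr}(A)\cap\mathrm{tr}(B)$ and satisfies $\varphi$. Deletions can only decrease the trace, so the final check succeeds by Lemma 2(iii). □

## 5. Learning ground Horn expressions

Pruning may lose information that the analysis of the propositional algorithm needs.

*Example 2.* Let $T=(P\rightarrow Q)\wedge(R\rightarrow\bot)$. The set $\{P,Q,R\}$ violates only the second clause. Deleting $Q$ and then $R$ keeps it negative, but the result violates only the first clause.

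Without further care, the learner could therefore accumulate many examples that violate the same clause. The diagrams $W_{ij}$ below prevent this.

The learner keeps tight diagrams $A_1,\dots,A_k$. For each $i$ it keeps a tight diagram $J_i$, which may be undefined, and for each $i<j$ it keeps a tight diagram $W_{ij}$. It maintains three invariants.

(I1) $\mathrm{tr}(A_i)$ is negative.

(I2) If $J_i$ is defined, then $\mathrm{tr}(J_i)$ is positive and contains $\mathrm{tr}(A_i)$.

(I3) For $i<j$, we have $\mathrm{tr}(A_i)\subseteq\mathrm{tr}(W_{ij})$, and $\mathrm{tr}(W_{ij})\cap\mathrm{tr}(A_j)$ is positive.

If $J_i$ is undefined, the hypothesis $H$ contains the clause $\mathrm{Pres}(A_i)\rightarrow\bot$. Otherwise it contains $\mathrm{Pres}(A_i)\rightarrow\alpha$ for every $\alpha\in\mathrm{Pres}(J_i)$.

Initially $k=0$. The learner asks an equivalence query with $H$ and halts if $H$ is accepted. Otherwise it processes the counterexample $I$ as follows and repeats.

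**Positive counterexample.** Since $I\not\models H$, there is an $i$ with $A_i\sqsubseteq I$ such that $J_i$ is undefined or $J_i\not\sqsubseteq I$. Reading an undefined $J_i$ as $\mathbf 1$, set

$$J_i:=\mathrm{Cut}\big(J_i,I;\ \tau\text{ is positive and }\mathrm{tr}(A_i)\subseteq\tau\big).$$

**Negative counterexample.**

1. Let $j$ be the least index such that $A_j\not\sqsubseteq I$ and $\mathrm{tr}(A_j)\cap\mathrm{tr}(I)$ is negative. If there is none, increase $k$ by one and put $j=k$. In that case leave $J_j$ undefined, and temporarily set $A_j$ and all $W_{ij}$ to $\mathbf 1$.

2. For each $i<j$, let $V_i=J_i$ if $A_i\sqsubseteq I$, and let $V_i=A_i$ otherwise.

3. Set
$$A_j:=\mathrm{Cut}\big(A_j,I;\ \tau\text{ is negative, and }\tau\cap\mathrm{tr}(W_{ij})\cap\mathrm{tr}(V_i)\text{ is positive for all }i<j\big).$$

4. For each $i<j$, using the new $A_j$, set
$$W_{ij}:=\mathrm{Cut}\big(W_{ij},V_i;\ \mathrm{tr}(A_i)\subseteq\tau,\text{ and }\tau\cap\mathrm{tr}(A_j)\text{ is positive}\big).$$

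LEMMA 6. *Every call of* Cut *meets the assumption of Lemma 5, and the invariants hold after each counterexample has been processed.*

*Proof.* Suppose $I$ is positive. Then $\mathrm{tr}(I)$ is positive and contains $\mathrm{tr}(A_i)$. If $J_i$ is defined, (I2) shows that the same is true of $\mathrm{tr}(J_i)\cap\mathrm{tr}(I)$. So the call is valid and its result satisfies (I2). Nothing else changes.

Suppose $I$ is negative, so that $I\models H$. We claim that for every $i<j$,

$$\mathrm{tr}(A_i)\subseteq\mathrm{tr}(V_i)\quad\text{and}\quad\mathrm{tr}(V_i)\cap\mathrm{tr}(I)\text{ is positive}.\tag{1}$$

If $A_i\sqsubseteq I$, then $I\models H$ implies that $J_i$ is defined and $J_i\sqsubseteq I$. In this case (1) follows from (I2). If $A_i\not\sqsubseteq I$, then (1) follows from the choice of $j$.

Consider step 3, and let $\tau_0=\mathrm{tr}(A_j)\cap\mathrm{tr}(I)$, taken before the update. This set is negative. If $j$ is a new index, then $\tau_0\cap\mathrm{tr}(W_{ij})\cap\mathrm{tr}(V_i)$ equals $\mathrm{tr}(V_i)\cap\mathrm{tr}(I)$, which is positive by (1). If $j$ is an old index, it equals

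$$\big(\mathrm{tr}(W_{ij})\cap\mathrm{tr}(A_j)\big)\cap\big(\mathrm{tr}(V_i)\cap\mathrm{tr}(I)\big).$$

By (I3) and (1), this is an intersection of two positive sets. So the call is valid, and the new $A_j$ satisfies (I1).

In step 4, the set $\mathrm{tr}(W_{ij})\cap\mathrm{tr}(V_i)$ contains $\mathrm{tr}(A_i)$, by (1) and, for an old index, (I3). Its intersection with the new $\mathrm{tr}(A_j)$ is positive by the condition imposed in step 3. So these calls are valid, and they establish (I3) for the pairs $i<j$.

The remaining requirements on $A_j$ say that its trace is contained in $\mathrm{tr}(J_j)$ and in $\mathrm{tr}(W_{jj'})$ for $j'>j$. They are preserved because $\mathrm{tr}(A_j)$ has not grown. □

LEMMA 7. *We always have $k\le c$, and the learner receives at most $2c(m+1)$ counterexamples.*

*Proof.* By (I1), each $\mathrm{tr}(A_i)$ violates a clause of $T$. Suppose $\mathrm{tr}(A_i)$ and $\mathrm{tr}(A_j)$ violate the same clause, with $i<j$. Its antecedent is then contained in $\mathrm{tr}(W_{ij})\cap\mathrm{tr}(A_j)$, and its consequent is not in this set. This contradicts (I3). Hence $k\le c$.

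Each counterexample creates an index, defines some $J_i$ for the first time, or updates a tight diagram $X$ among the $A_i$ and $J_i$ for which $X\not\sqsubseteq I$. In the last case $\mathrm{tr}(X)\not\subseteq\mathrm{tr}(I)$ by Lemma 2(iii), so the trace of $X$ strictly decreases. By Lemma 2(iv), each index accounts for at most $2+2m$ counterexamples. □

It remains to supply the lists without knowing $m$.

THEOREM 8. *Fix a bound on the arity. The class of ground Horn expressions with equality has the following learners from interpretations, each using ground Horn hypotheses.*

(i) *A randomized polynomial time learner with respect to DAGSize. It never outputs a wrong hypothesis. For every $\delta>0$, with probability at least $1-\delta$, it halts and its time at every stage is polynomial in $m$, $n$, $|\Sigma|$ and $\log(1/\delta)$.*

(ii) *A deterministic polynomial query learner with respect to DAGSize.*

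(iii) *A deterministic polynomial time learner with respect to TreeSize.*

*Proof.* Run the algorithm afresh for $\mu=1,2,\dots$, taking lists from the corresponding part of Lemma 3. In case (i), each requested list consists of $\mu+n+|\Sigma|$ fresh random completions, where $n$ is the size of the largest counterexample so far. Abandon a run if any of the following happens:

- the procedure of Lemma 4 or Lemma 5 finds no answer;
- a diagram returned by Cut has more than $\mu$ items or, in case (iii), a name of tree size more than $\mu$;
- $k$ exceeds $\mu$, or the run receives more than $2\mu(\mu+1)$ counterexamples.

The learner halts only when a hypothesis is accepted, so its output is correct.

Whether or not the lists are good, the first two arguments of Cut are $\mathbf 1$, counterexamples, or diagrams with at most $\mu$ items. The diagrams it prunes are contained in products of two of their completions. Every membership query is a product of six completions of diagrams of these kinds. Sizes therefore do not accumulate from one call to the next. At every stage, a run has used time polynomial in $\mu$, $n$ and $|\Sigma|$, apart from the exhaustive searches in case (ii).

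Now let $\mu$ be at least the size of the target. If all lists in the run are good, then Lemmas 2(ii), 6 and 7 show that the run is not abandoned and ends with an accepted hypothesis. For names in case (iii), note that each object of a tight diagram is the value of a term in $S$, and its name is no larger than that term. This proves (ii) and (iii).

In case (i), each list fails to be good with probability at most $2^{-(\mu+n+|\Sigma|)}$, whatever has happened before. For some polynomial $Q$, the run requests at most $Q(\mu+n+|\Sigma|)$ lists while the largest counterexample has size $n$. The probability that some list fails is therefore at most $\sum_{x\ge\mu}Q(x)2^{-x}$. This is at most $1/2$ once $\mu$ is at least a constant $\mu_0$ that depends only on the arity bound. With probability at least $1-\delta$, the learner halts with $\mu\le\max(m,\mu_0)+\lceil\log(1/\delta)\rceil$. □

*Remark 1.* Constants may be added to $\Sigma$ at polynomial cost. Theorem 8 therefore also covers quantifier-free Horn formulas with any number of free variables, when an example is an interpretation together with an assignment.

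## 6. Clauses with one variable

We now show that a single quantified variable makes learning hard. The signature $\Sigma_1$ has a constant $0$, a unary function symbol $g$, binary function symbols $+$, $\setminus$ and $s$, and a unary predicate $D$.

In the presence of equality, any clause can be made range restricted by adding equations $u\approx u$ to its antecedent. We do not use this device. Let $\mathcal R_1$ be the class of single Horn clauses over $\Sigma_1$ that have one variable and in which every term occurs in a *relational* atom of the antecedent.

Fix integers $\nu,d\ge2$, a prime $p>2\nu+1$, a circuit $C$ with $\nu$ inputs over NOT and AND, and a vector $e\in\mathbb Z_p^d$. For a term $y$ we use the following abbreviations.

- $0\cdot y$ is $0$, $\ 1\cdot y$ is $y$, and $(r+1)\cdot y$ is $r\cdot y+y$ for $1\le r<p-1$.
- $s_{j,b}(y)$ is $s(g^{2j+b}(0),y)$, for $1\le j\le\nu$ and $b\in\{0,1\}$.
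- $C[y]$ is obtained from $C$ by replacing input $j$ with $s_{j,1}(y)$, a gate NOT $u$ with $y\setminus u$, and a gate $u$ AND $u'$ with $u\setminus(y\setminus u')$.

Let $E(y)$ consist of the following equations, for all $r,r'\in\mathbb Z_p$ and all $j,b$. Coefficients are added modulo $p$.

(E1) $r\cdot y+r'\cdot y\approx(r+r')\cdot y$.

(E2) $(r\cdot y)\setminus(r'\cdot y)\approx r\cdot y$ if $r'=0$, and $(r\cdot y)\setminus(r'\cdot y)\approx0$ if $r'\ne0$.

(E3) $s_{j,b}(r\cdot y)\approx r\cdot s_{j,b}(y)$.

(E4) $s_{j,0}(y)+s_{j,1}(y)\approx y$.

(E5) $C[y]\approx y$.

Let $Y$ be the set of terms obtained from the variable $x$ by at most $d$ applications of the operations $s_{j,b}$. For each sequence $\mathbf j=(j_1,\dots,j_d)\in\{1,\dots,\nu\}^d$ and each $i\le d$, put

$$\pi_{\mathbf j,i}(y)=s_{j_i,0}\big(s_{j_{i-1},1}(\cdots s_{j_1,1}(y)\cdots)\big),\qquad u_{\mathbf j}=e_1\cdot\pi_{\mathbf j,1}(x)+\dots+e_d\cdot\pi_{\mathbf j,d}(x),$$

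with the sum bracketed from the left. The last group of equations is

(E6) $\pi_{\mathbf j,i}(u_{\mathbf j})\approx e_i\cdot\pi_{\mathbf j,i}(x)$, for all $\mathbf j$ and $i$.

The clause $\Gamma_{C,e}$ has consequent $x\approx0$. Its antecedent contains $E(y)$ for every $y\in Y$, the equations (E6), and the atom $D(u)$ for every term or subterm $u$ of these equations. Thus $\Gamma_{C,e}\in\mathcal R_1$.

Suppose $d$ is fixed and $p\ge(2\nu+1)^d+|C|$. Then $|Y|\le p$, and each $E(y)$ contributes $O(p^2)$ atoms and distinct terms. The equations (E6) contribute $O(p^2)$ more. So $\mathit{DAGSize}(\Gamma_{C,e})=O(p^3)$. If $C$ is a formula, every term has tree size $O(p^2)$, and so $\mathit{TreeSize}(\Gamma_{C,e})=O(p^5)$.

For $w\in\{0,1\}^\nu$, let $M_w$ be the interpretation with domain $\mathbb Z_p$ in which $0$ and $+$ have their usual meaning, $g(r)=r+1$, and $D$ is always true. Let $r\setminus r'$ be $r$ if $r'=0$, and $0$ otherwise. Let $s(i,r)$ be $r$ if $i=2j+w_j$ for some $j$, and $0$ otherwise. Thus $s_{j,b}$ is the identity map if $w_j=b$ and the zero map otherwise.

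*Definition 7.* An object $z\ne0$ of an interpretation $I$ is a *$w$-point* if

- the map $r\mapsto r\cdot z$ from $M_w$ to $I$ preserves $+$, $\setminus$ and all the operations $s_{j,b}$, and
- $D$ holds of every $r\cdot z$, and of $g^i(0)$ for all $i\le2\nu+1$.

A *bad point* is a $w$-point for some $w$ with $C(w)=1$.

A $w$-point $z$ determines $w$, since $w_j=b$ exactly when $s_{j,b}(z)=z$. Whether an object is a $w$-point, and for which $w$, can be decided in polynomial time without knowing $C$ or $e$.

LEMMA 9. *We have $M_w\models\Gamma_{C,e}$ if and only if $C(w)=0$. In every interpretation, the antecedent of $\Gamma_{C,e}$ holds at each bad point.*

*Proof.* In $M_w$, equations (E1)–(E4) hold for every value of $y$, and induction on the gates gives $C[y]=C(w)\,y$. The map $\pi_{\mathbf j,i}$ is the identity if $i$ is the first index with $w_{j_i}=0$, and it is zero otherwise. This gives (E6). Hence the antecedent holds at $x$ exactly when $x=0$ or $C(w)=1$, which proves the first statement.

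Let $z$ be a $w$-point with $C(w)=1$. The antecedent holds in $M_w$ at $x=1$. Both sides of each equation are built from $x$ and $0$ by operations that $r\mapsto r\cdot z$ preserves, so the equations hold at $x=z$. Every subterm is a numeral $g^i(0)$ or has a value of the form $r\cdot z$. So the $D$-atoms hold too. □

The next lemma says that, for random $e$, a small interpretation is unlikely to falsify the clause in any other way.

LEMMA 10. *Let $I$ be an interpretation, possibly infinite, that has no bad point and in which at most $N$ objects satisfy $D$. For uniformly random $e\in\mathbb Z_p^d$,*

$$\Pr[I\not\models\Gamma_{C,e}]\le N^2/p^d.$$

*Proof.* Fix a nonzero value of $x$ at which all the sets $E(y)$, $y\in Y$, hold, together with the $D$-atoms for their subterms. These requirements do not involve $e$. At most $N$ values qualify, and only they can falsify the clause. It suffices to show that, for the fixed value, at most $N$ vectors $e$ make the whole antecedent true.

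Let $y\in Y$ use fewer than $d$ applications, and suppose its value is nonzero. We claim that $s_{j,0}(y)$ and $s_{j,1}(y)$ are both nonzero for some $j$.

Suppose not. Then for each $j$ there is a bit $w_j$ with $s_{j,1-w_j}(y)=0$. The term $s_{j,w_j}(y)$ lies in $Y$, so by (E1), adding $0$ to it on either side does not change its value. Hence (E4) gives $s_{j,w_j}(y)=y$. Using (E3) and $0+0=0$, we get

$$s_{j,w_j}(r\cdot y)=r\cdot y\quad\text{and}\quad s_{j,1-w_j}(r\cdot y)=0\qquad\text{for all }r.$$

With (E1), (E2) and the $D$-atoms, this shows that the value of $y$ is a $w$-point. It follows that $C[y]$ has the value of $C(w)\cdot y$. By (E5) and $y\ne0$, we get $C(w)=1$. So $I$ has a bad point, a contradiction. This proves the claim.

Apply the claim $d$ times, starting from $x$ and passing each time from $y$ to $s_{j,1}(y)$. We obtain a sequence $\mathbf j$, independent of $e$, for which all the values $z_i=\pi_{\mathbf j,i}(x)$ are nonzero.

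Each term $\pi_{\mathbf j,i}(x)$ lies in $Y$. By (E1), the relation $r\cdot z_i=r'\cdot z_i$ is a congruence of the group $\mathbb Z_p$. It does not relate $0$ and $1$, and $p$ is prime, so $r\mapsto r\cdot z_i$ is injective.

Now suppose $e$ makes the antecedent true. Then the value of $u_{\mathbf j}$ satisfies $D$. By (E6) it determines every $e_i\cdot z_i$, and hence it determines $e$. So there are at most $N$ such vectors. □

### 6.1. Learning from interpretations

We use the following published result. If one-way functions exist, then there is a *pseudorandom function family* (Goldreich et al., 1986; Håstad et al., 1999). For each $\nu$, this is a distribution on functions from $\{0,1\}^\nu$ to $\{0,1\}$ that have circuits of size polynomial in $\nu$. No randomized polynomial time algorithm with oracle access distinguishes a function drawn from it from a uniformly random function with non-negligible advantage.

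THEOREM 11. *If one-way functions exist, then $\mathcal R_1$ has no randomized polynomial time learner from interpretations with respect to DAGSize whose hypotheses can be evaluated in polynomial time. The same holds for TreeSize if there is a pseudorandom function family with formulas of polynomial size.*

*Proof.* Suppose $L$ is such a learner, with time bound $(m+n)^\kappa$ for an integer $\kappa\ge1$. Put $d=14\kappa+1$. Let $\sigma(\nu)$ be a polynomial bound on the circuit size, or formula size, of the family. Choose a prime $p$ between $(2\nu+1)^d+\sigma(\nu)$ and twice that number. For large $\nu$, the targets $\Gamma_{C,e}$ have size at most $p^6$. While all counterexamples have size at most $p^6$, the time allowed to $L$ is at most $\theta=p^{7\kappa}$, which is polynomial in $\nu$.

Given an oracle $F:\{0,1\}^\nu\to\{0,1\}$, a distinguisher simulates $L$ for at most $\theta$ steps.

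- On a membership query $I$, it finds all $w$-points of $I$. It answers that $I$ is negative exactly when one of them has $F(w)=1$.
- On an equivalence query or a final hypothesis, it draws $\nu$ independent uniform strings $w$, and labels $M_w$ positive exactly when $F(w)=0$. If the hypothesis agrees with all these labels, the distinguisher accepts. Otherwise it returns a misclassified $M_w$, or rejects if the hypothesis was final.

It rejects if the time runs out.

Suppose $F$ is uniformly random. Only polynomially many oracle calls are made, so except with negligible probability every sampled string is new. A test on $\nu$ new strings is passed with probability $2^{-\nu}$. Hence the distinguisher accepts with negligible probability.

Suppose $F$ is computed by a circuit $C$ from the family. Draw $e$ uniformly and independently. The simulated run does not depend on $e$. Its membership queries have sizes $N_1,N_2,\dots$ with sum at most $\theta$. By Lemmas 9 and 10, the probability that any of them is answered incorrectly for the target $\Gamma_{C,e}$ is at most

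$$\sum_i N_i^2/p^d\le\theta^2/p^d=1/p.$$

The counterexamples are always correct, by Lemma 9.

Compare this with a true run on $\Gamma_{C,e}$ that uses the same random bits. Its teacher samples counterexamples in the same way, and gives arbitrary valid answers once a sample contains none. With probability at least $1-1/p$, the two runs agree until the simulation ends. With probability at least $2/3$, the true run respects its time bound and ends with a correct hypothesis. When both events occur, some hypothesis passes its test within $\theta$ steps. So the distinguisher accepts with probability at least $2/3-1/p$, which contradicts pseudorandomness. □

Families with formulas of polynomial size exist, for example, under the decisional Diffie–Hellman assumption (Naor and Reingold, 2004).

### 6.2. Learning from entailment

Given a finite set $B$ of ground atoms, congruence closure computes in polynomial time a diagram $A$ such that a ground atom is true in $A^*$ exactly when $B$ entails it (Nelson and Oppen, 1980). The objects of $A$ are the classes of subterms of $B$ that are provably equal. This lets us reuse the construction.

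THEOREM 12. *Both statements of Theorem 11 hold, under the same assumptions, for learning from entailment.*

*Proof.* We describe the two changes to the simulation.

First, replace the example $M_w$ by the clause $\mathrm{Pres}(M_w)\rightarrow g(0)\approx0$, whose size is $O(p^3)$ under either measure. If $C(w)=0$, then $M_w$ satisfies the target and falsifies this clause. If $C(w)=1$, the antecedent of the target holds in $M_w$ at $g(0)$. By Lemma 1, it then holds at $g(0)$ in every model of $\mathrm{Pres}(M_w)$. So the target entails the clause exactly when $C(w)=1$, and we label the clause positive exactly when $F(w)=1$.

Second, answer a membership query $B\rightarrow\alpha$ as follows. Replace its variables by fresh constants, and add $0\approx0$ to $B$. Compute the diagram $A$ for $B$. Use $F$ to look for a bad point $z$ of $A^*$. Such a point satisfies $D$, so it is an object of $A$. If one is found, add $\bar z\approx0$ to $B$ and repeat. Each repetition merges two objects and creates none, so the process takes polynomial time. When it ends, answer Yes exactly when $\alpha$ is true in the final $A^*$.

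By Lemma 9, every added equation follows from the target and the original $B$. So an answer Yes is correct. An answer No is correct provided that the final $A^*$ satisfies the target. This interpretation does not depend on $e$ and has no bad point. The number of its objects that satisfy $D$ is at most the size of the query. Lemma 10 therefore gives the same total error bound $1/p$, and the rest of the proof is unchanged. □

*Remark 2.* Hypotheses have to be evaluated only on the examples derived from the $M_w$. For Horn hypotheses with a bounded number of variables per clause, this takes polynomial time in both models. In the entailment model one applies forward chaining to $M_w$, merging objects whenever an equation is derived. So the two theorems cover such hypotheses in particular.

## 7. Conclusions and future work

Polynomial learnability of propositional Horn expressions from interpretations extends to all ground Horn expressions with equality and function symbols of bounded arity. The bound for our randomized learner is polynomial in the parameters $c$, $l$ and $t$, even when the target is exponentially long as a string. If one-way functions exist, the result does not extend to one quantified variable, even for a single range restricted clause.

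Three questions remain open here. The first is whether Theorem 8(i) can be made deterministic. It would suffice to construct the lists of Lemma 3(ii) in polynomial time. The second concerns query complexity. The lower bounds of Section 6 apply to running time, and we do not know whether $\mathcal R_1$ has a polynomial query learner with Horn hypotheses. The third is which fixed background theories can be added to the ground case. The argument of Section 5 uses the structure of terms only through presentations, Lemma 2, and the procedures of Lemmas 4 and 5, so it may apply to other theories that provide these.
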